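\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\e}{{\varepsilon}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Onset of the average number of continuous\\ crossings for non-stationary switching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a process with finite speed starts away from a hypersurface. Its average number of crossings is zero up to some horizon $H_*$ and positive afterwards. How does it leave zero? We study this question for random switching between finitely many smooth vector fields, in any dimension and without Markov assumption. With two vector fields, the logarithm of the average number of crossings at horizon $H_*+\e$ is $-(\frac12\sqrt\kappa+o(1))\,\e^{-1/2}\log(1/\e)$. The constant $\kappa$ does not depend on the jump rates. It is given by an explicit integral of Lie brackets along the fastest paths, and is positive already for simple linear systems. With more vector fields, the formula holds in the absence of triple ties, and the order $\e^{-1/2}\log(1/\e)$ is never exceeded. We also describe the trajectories that cross early and find the sample size needed to estimate their contribution.
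\end{abstract}

\section{Introduction}

Let $X$ be a trajectory that follows one of finitely many vector fields $r_1,\dots,r_m$ and changes field at random times. Let $C_S(H)$ be its average number of crossings of a hypersurface $S$ during $[0,H]$. Aza\"is and Genadot \cite{AG} gave a Kac-Rice formula for $C_S(H)$ and built estimators from it. Their formula, like the one-dimensional formula of \cite{DM} and unlike that of \cite{BL}, covers non-stationary processes. For a stationary process, $C_S(H)$ is proportional to $H$. For a process started away from $S$, there is a dead time $H_*$ during which no crossing is possible. If $S$ is a failure threshold, then $H_*$ is the guaranteed lifetime, and $C_S(H_*+\e)$ measures the risk of running slightly beyond it. The Kac-Rice formula expresses this risk through the density of $X(t)$ at the edge of its support, which is itself unknown. Our purpose is to find how $C_S(H_*+\e)$ behaves as $\e\to0$.

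\smallskip\noindent
The closest earlier work we know is that of Lawley \cite{Law} on extreme first passage times of piecewise deterministic Markov processes. He treats passage times whose distribution function, apart from a possible atom at $H_*$, starts like $\e^p$ or $\e^p\log(1/\e)$, and he verifies this behavior for several models, including run-and-tumble particles. In those models the process itself can follow a fastest route. In general, however, the fastest route uses a mixture of vector fields, called a singular arc in control theory, which the process can only imitate by jumping many times. For two vector fields, we prove in Theorem \ref{th:onset} that
\begin{equation}\label{eq:intro}
\lim_{\e\to0}\frac{\log C_S(H_*+\e)}{\e^{-1/2}\log(1/\e)}=-\frac{\sqrt\kappa}{2},
\qquad
\kappa=\min\frac1{6\sigma}\left(\int_\Sigma\frac{(a_{12}a_{21})^{2/3}}{a_{12}+a_{21}}\,\dd t\right)^3 .
\end{equation}
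The minimum is over the fastest paths to $S$. The functions $a_{ij}$ are the brackets $[r_i,[r_j,r_i]]$ tested against the adjoint vector, $\Sigma$ consists of the singular arcs on which both are positive, and $\sigma$ is the normal speed at arrival. Nothing is assumed on the uniqueness, the switching structure or the second variation of the fastest paths. The formula extends to $m\geq3$ when three fields are almost never optimal at once. Without this condition we do not prove that the limit exists, but we show that the lower and upper limits are finite and characterize them by a deterministic problem.

\smallskip\noindent
That problem is to reach $S$ as early as possible with $N$ switches. Theorem \ref{th:det} shows that the time lost is $(\kappa+o(1))N^{-2}$. Several related rates are known. Rounding a mixed control to a switching one has a first-order error \cite{SBD}. Higher-order approximations based on iterated integrals are developed in \cite{Vel,GK}, and the second order of symmetric splitting is classical \cite{Str}. Upper bounds for the cost of truncating chattering controls are given in \cite{CGPT}. Piecewise constant controls that may take intermediate values, and their optimal grids, are studied in \cite{DS,Grid}. To our knowledge, neither the constant $\kappa$ with its matching lower bound nor the onset law \eqref{eq:intro} has been obtained before. Our regime also differs from that of large deviations for fast switching \cite{FGR}, since the jump rates stay fixed.

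\smallskip\noindent
The proofs borrow Goh's change of variables \cite{Goh}, Kelley's sign condition \cite{Kel}, and the reduction to finite supports, one variable at a time, used by Hoeffding \cite{Hoe}. The relation between second-order iterated integrals of nonnegative controls and independent random variables appears in \cite{AV}.

\smallskip\noindent
Section \ref{s:onset} contains the framework (Subsection \ref{ss:def}), the deterministic result (Subsection \ref{ss:det}) and the onset formula (Subsection \ref{ss:onset}). Section \ref{s:stat} draws the consequences for estimation. In particular, the earliest crossing among $n$ trajectories comes about $\kappa(\log\log n/\log n)^2$ after $H_*$. Three examples are worked out in Section \ref{s:ex}. The proofs for Sections \ref{s:onset} and \ref{s:stat} are collected in Appendices \ref{app:A} and \ref{app:B}.

\section{Onset formulae for switching processes}\label{s:onset}

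\subsection{Definitions and assumptions}\label{ss:def}

\subsubsection{A class of switching processes}

We work in the Euclidean-mode setting of \cite{AG}, with a continuous Euclidean variable. The mode $Y$ is a jump process on $\{1,\dots,m\}$, $m\geq2$, the vector fields $r_1,\dots,r_m$ on $\R^d$ are ${\cal C}^\infty$, and
$$X(t)=X(0)+\int_0^t r_{Y(s)}(X(s))\,\dd s .$$
We write $\cN(H)$ for the number of jumps of $Y$ in $[0,H]$ and $(\cdot,\cdot)$ for the scalar product.

\begin{assumption}\label{as:jumps}
In the natural filtration of $(X,Y)$, the mode jumps to each of the other modes with a predictable intensity lying between two constants $0<\underline\lambda\leq\overline\lambda<\infty$. The law of $X(0)$ has compact support $\cK$, and there are $c>0$ and $d_0\geq0$ such that $\PP(\|X(0)-\zeta\|\leq\eta)\geq c\,\eta^{d_0}$ for all $\zeta\in\cK$ and $\eta\in(0,1]$.
\end{assumption}

\noindent
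The intensities may depend on the whole past, and $Y(0)$ is arbitrary. A fixed starting point is allowed, and so is a uniform starting point in a ball.

\subsubsection{The hypersurface and the minimal horizon}

Let $S=\{\rho=0\}$, where $\rho:\R^d\to\R$ is ${\cal C}^2$ and negative on $\cK$. A crossing is an isolated time of the set $\{t>0:X(t)\in S\}$. The number of crossings in $[0,H]$ is $c_S(H)$, and $C_S(H)=\EE[c_S(H)]$.

\begin{definition}
A control is a measurable function $u=(u_1,\dots,u_m)$ of time with $u_i\geq0$ and $\sum_iu_i=1$. A path is a pair $\gamma=(x,u)$ with $x(0)\in\cK$ and $\dot x=\sum_iu_ir_i(x)$. It is pure if $u$ is piecewise constant with values in the canonical basis $e_1,\dots,e_m$. The intervals of constancy are then called arcs, and the times at which $u$ changes are called switches.
\end{definition}

\noindent
The trajectories of the process are pure paths. Let $H_*$ be the infimum of the hitting time of $S$ over all paths, and let $H_N$ be its infimum over pure paths with at most $N$ switches. A path on $[0,H_*]$ is \emph{fastest} if $x(H_*)\in S$. We write $S_*$ for the set of endpoints of the fastest paths, and we put
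$$\sigma(z)=\max_i\,(r_i(z),\nabla\rho(z)).$$

\begin{assumption}\label{as:S}
The paths are uniformly bounded on bounded time intervals, $H_*<\infty$, and $\sigma>0$ on $S_*$. For each $H$, the number of crossings of $S$ during $[0,H]$ by an integral curve of one of the $r_i$ is bounded uniformly in the starting point.
\end{assumption}

\noindent
Assumptions \ref{as:jumps} and \ref{as:S} are in force throughout. The last requirement is taken from \cite{AG}. The condition $\sigma>0$ is weaker than the non-tangency condition used there, because a path cannot reach $S$ for the first time at a point where all fields point strictly inward.

\subsubsection{The constant $\kappa$}

The Lie bracket is $[f,g]=Dg\,f-Df\,g$. For any path $\gamma=(x,u)$ on $[0,H_*]$, define the adjoint vector $p$ by
$$\dot p=-\sum_iu_i\,Dr_i(x)^{T}p,\qquad p(H_*)=\nabla\rho(x(H_*)),$$
and the continuous functions of time
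$$h_i=(p,r_i(x)),\qquad a_{ij}=\big(p,[r_i,[r_j,r_i]](x)\big).$$

\begin{definition}\label{def:kappa}
Let $\gamma$ be a fastest path. For $i\neq j$, let $\Sigma_{ij}$ be the interior of the set of $t\in(0,H_*)$ at which
$$h_i=h_j,\qquad h_i>h_k\ \text{ for all }k\notin\{i,j\},\qquad a_{ij}>0,\qquad a_{ji}>0 .$$
Let $\Sigma$ be the union of these sets. Put $\omega=(a_{ij}a_{ji})^{2/3}/(a_{ij}+a_{ji})$ on $\Sigma_{ij}$, $\omega=0$ outside $\Sigma$, and
$$\kappa(\gamma)=\frac1{6\,\sigma(x(H_*))}\left(\int_0^{H_*}\omega\,\dd t\right)^3,\qquad\kappa=\inf_{\gamma\ \rm fastest}\kappa(\gamma).$$
\end{definition}

\noindent
The function $\omega$ is bounded, so $\kappa$ is finite. The next assumption is used only where it is mentioned. It always holds when $m=2$.

\begin{assumption}[No triple ties]\label{as:ties}
Along every fastest path, for almost every $t$, at most two modes attain $\max_ih_i(t)$.
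\end{assumption}

\subsection{Earliest crossing with a given number of jumps}\label{ss:det}

Set
$$\underline\kappa=\liminf_{N\to\infty}N^2(H_N-H_*),\qquad\overline\kappa=\limsup_{N\to\infty}N^2(H_N-H_*).$$

\begin{theorem}[Time lost with $N$ switches]\label{th:det}
We always have $\kappa\leq\underline\kappa\leq\overline\kappa<\infty$. Under Assumption \ref{as:ties}, the infimum defining $\kappa$ is attained and
$$\lim_{N\to\infty}N^2(H_N-H_*)=\kappa .$$
\end{theorem}
\begin{proof}See Appendices \ref{app:upper} and \ref{app:lower}.\end{proof}

\subsection{Average number of crossings near the minimal horizon}\label{ss:onset}

From now on, $\cL(\e)=\e^{-1/2}\log(1/\e)$.

\begin{theorem}[Onset formula]\label{th:onset}
We always have
$$\liminf_{\e\to0}\frac{-\log C_S(H_*+\e)}{\cL(\e)}=\frac{\sqrt{\underline\kappa}}2,\qquad
\limsup_{\e\to0}\frac{-\log C_S(H_*+\e)}{\cL(\e)}=\frac{\sqrt{\overline\kappa}}2<\infty .$$
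Under Assumption \ref{as:ties}, and in particular when $m=2$,
$$C_S(H_*+\e)=\exp\left(-\Big(\frac{\sqrt\kappa}2+o(1)\Big)\frac{\log(1/\e)}{\sqrt\e}\right).$$
The same statements hold for $\PP(c_S(H_*+\e)\geq1)$ and for $\EE[c_S(H_*+\e)^2]$.
\end{theorem}
\begin{proof}See Appendix \ref{app:onset}.\end{proof}

\noindent
The formula says that an early crossing needs about $N=\sqrt{\kappa/\e}$ jumps, and that its probability is $N^{-(1+o(1))N}$, the probability of jumping that many times. Placing the jumps well enough costs nothing more at this order. When $\kappa=0$, the following bounds are more informative. They involve the least number of switches needed,
$$N(\e)=\min\{N:H_N\leq H_*+\e\}.$$

\begin{proposition}\label{pr:crude}
There is a constant $C$ such that, for small $\e$,
$$\e^{\,C(N(\e/2)+1)}\leq C_S(H_*+\e)\leq\frac{C^{N(\e)+1}}{N(\e)!}.$$
In particular, if some fastest path is pure, then $C_S(H_*+\e)$ is at least a power of $\e$.
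\end{proposition}
\begin{proof}See Appendix \ref{app:onset}.\end{proof}

\noindent
The objects of Definition \ref{def:kappa} also describe how an early crossing happens. Let ${\cal M}$ be the set of pairs $(x,\ \omega\,\dd t/\!\int\omega)$ given by the fastest paths with $\kappa(\gamma)=\kappa$. We use the uniform distance on $[0,H_*]$ for the first component and a distance of weak convergence for the second.

\begin{theorem}[Shape of an early crossing]\label{th:cond}
Suppose that Assumption \ref{as:ties} holds and that $\kappa>0$. Let $\mu_\e$ be the empirical distribution of the jump times in $[0,H_*+\e]$. Conditionally on $c_S(H_*+\e)\geq1$, as $\e\to0$,
$$\sqrt\e\,\cN(H_*+\e)\to\sqrt\kappa\qquad\text{and}\qquad{\rm dist}\big((X,\mu_\e),{\cal M}\big)\to0\qquad\text{in probability.}$$
\end{theorem}
\begin{proof}See Appendix \ref{app:cond}.\end{proof}

\noindent
Thus, among several equally fast routes, the process selects those that minimize $\kappa(\gamma)$, whatever its jump rates are along them.

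\section{Consequences for estimation}\label{s:stat}

We observe $n$ independent trajectories of $(X,Y)$ continuously on $[0,H_*+1]$. The Monte Carlo estimator $\check C_S(H)$ is the mean of their numbers of crossings. On a coarse time grid, the simulations of \cite{AG} show that other estimators can do much better than counting. With continuous observation near $H_*$, counting already reaches the best possible threshold for the sample size.

\begin{theorem}[Critical sample size]\label{th:stat}
Suppose that Assumption \ref{as:ties} holds and that $\kappa>0$. Let $\e\to0$, and let $n=n(\e)$ satisfy $\log n/\cL(\e)\to s\in[0,\infty]$.
\begin{enumerate}
\item If $s>\sqrt\kappa/2$, then $\check C_S(H_*+\e)/C_S(H_*+\e)\to1$ in $L^2$.
\item If $s<\sqrt\kappa/2$, then $\PP(\check C_S(H_*+\e)=0)\to1$. If moreover $\underline\lambda<\overline\lambda$, every family of estimators $\widehat C_\e$ satisfies
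$$\limsup_{\e\to0}\ \inf_\PP\ \PP\Big(\frac12\leq\frac{\widehat C_\e}{C_S(H_*+\e)}\leq2\Big)\leq\frac12 .$$
The infimum is over the jump intensities allowed by Assumption \ref{as:jumps}, with $\underline\lambda$, $\overline\lambda$, the vector fields and the initial law fixed.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:stat}.\end{proof}

\noindent
A natural estimator of $H_*$ is the time $\check H_n$ of the earliest crossing in a sample of $n$ trajectories. In the cases of \cite{Law}, the earliest passage time converges at least as fast as a power of $n$. When $\kappa>0$, the convergence is only logarithmic.

\begin{corollary}[Earliest crossing in a sample]\label{co:first}
Under Assumption \ref{as:ties}, almost surely,
$$\lim_{n\to\infty}\Big(\frac{\log n}{\log\log n}\Big)^2(\check H_n-H_*)=\kappa .$$
\end{corollary}
\begin{proof}See Appendix \ref{app:first}.\end{proof}

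\section{Examples}\label{s:ex}

The three examples have two modes. The jump intensities are any that satisfy Assumption \ref{as:jumps}.

\subsection{Telegraph process in a parabolic flow}

Take $r_\pm(x)=(1-x_2^2,\pm1)$, $X(0)=0$ and $\rho(x)=x_1-L$ with $L>0$. The coordinate $X_2$ is a telegraph process, for instance that of \cite[Subsection 4.1]{AG}, and $X_1$ is the distance it is carried by a parabolic flow. Along an integral curve, $\rho$ is a cubic polynomial in time, so it has at most three zeros.

We have $H_*=L$. The only fastest path is $x(t)=(t,0)$, with $u=(\frac12,\frac12)$, $p=(1,0)$ and $\sigma=1$. Since $[r_-,r_+]=(4x_2,0)$, we find $a_{+-}=a_{-+}=4$, $\omega^3=1/2$ and $\kappa=L^3/12$. Therefore
$$\log C_S(L+\e)\sim-\sqrt{\frac{L^3}{48\,\e}}\,\log\frac1\e .$$

\subsection{Switching between two stable linear systems}

Take $r_i(x)=A_ix$ in $\R^2$, where $\beta>1$ and
$$A_1=\begin{pmatrix}-1&2\beta\\0&-1\end{pmatrix},\qquad A_2=A_1^T .$$
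Systems of this kind are studied in \cite{BLMZ}. Let $X(0)$ be uniform on the unit disc, and let $\rho(x)=(\|x\|^2-R^2)/(2R^2)$ with $R>1$. Along an integral curve, $\rho=0$ means that $R^2e^{2t}$ equals a polynomial of degree at most two, which happens at most three times.

Under any control, $\frac{\dd}{\dd t}\log\|x\|=-1+2\beta x_1x_2/\|x\|^2\leq\beta-1$, with equality only on the diagonal. Hence $H_*=\log R/(\beta-1)$, and the two fastest paths run along the diagonal with $u=(\frac12,\frac12)$. On them, $p=x/\|x\|^2$ and $\sigma=\beta-1$. From $[r_1,[r_2,r_1]](x)=(16\beta^3x_2,0)$ and symmetry, $a_{12}=a_{21}=8\beta^3$. Thus $\omega=\beta$ and
$$\kappa=\frac{\beta^3(\log R)^3}{6(\beta-1)^4}.$$
The positivity of $\kappa$ does not depend on the symmetry of these two examples. It persists under small perturbations of the vector fields, by Remark \ref{rem:open}.

\subsection{Iterated integrals of the telegraph process}

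Other exponents occur when $\kappa=0$. For $q\geq2$, take $r_\pm(x)=(\pm1,x_1,\dots,x_{q-1},1-x_q^2)$ in $\R^{q+1}$, $X(0)=0$ and $\rho(x)=x_{q+1}-1$. The hitting time $\tau$ of a path satisfies $\tau-1=\int_0^\tau x_q^2\,\dd t$. So $H_*=1$, and Assumption \ref{as:S} holds as in the first example.

On an arc of length $\ell$, $x_q$ is a polynomial of degree $q$ with leading coefficient $\pm1/q!$, so the arc contributes at least $c\,\ell^{2q+1}$ to the integral. By convexity, $H_N-1\geq c(N+1)^{-2q}$. Conversely, the function made of $2^q$ equal steps with the Thue-Morse signs is orthogonal to the polynomials of degree less than $q$. It therefore brings $(x_1,\dots,x_q)$ back to $0$. Repeating it $\lfloor N/2^q\rfloor$ times over $[0,2]$ keeps $|x_q|\leq CN^{-q}$, so $H_N-1\leq CN^{-2q}$ for large $N$. Proposition \ref{pr:crude} now gives, for small $\e$,
$$c\,\e^{-1/(2q)}\log(1/\e)\leq-\log C_S(1+\e)\leq C\,\e^{-1/(2q)}\log(1/\e).$$

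\appendix

\section{Proofs of Section \ref{s:onset}}\label{app:A}

\subsection{Preliminaries}

All paths stay in a fixed ball up to time $H_*+2$, so we may assume that the $r_i$ have compact support. The flow map $\Phi^u_I$ of a control $u$ over an interval $I\subset[0,H_*+2]$ then has first and second derivatives bounded uniformly in $u$ and $I$. The letters $c$ and $C$ denote positive constants that depend only on the model.

A sequence of paths \emph{converges} if the positions converge uniformly and the controls converge weakly-$*$. By the Arzel\`a-Ascoli theorem and the linearity of the equations in $u$, the set of paths is sequentially compact. For the same reason, convergence of the starting points and of the controls implies uniform convergence of $x$, $p$, $h_i$ and $a_{ij}$. In particular, fastest paths exist, $S_*$ is compact, and $H_N$ is attained when finite.

\paragraph{First variation.}
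Put $J(\gamma)=\rho(x(H_*))$. Then $J\leq0$, with equality exactly for the fastest paths. Let $z$ solve $\dot z=\sum_iu_ir_i(z)+f(t)$ with $z(0)=x(0)$. Gronwall's lemma gives $\|z-x\|_\infty\leq C\|f\|_1$. Since $\frac{\dd}{\dd t}(p,z-x)=(p,f)+O(\|z-x\|^2)$, we obtain
\begin{equation}\label{eq:pert}
\rho(z(H_*))=J(\gamma)+\int_0^{H_*}(p,f)\,\dd t+O(\|f\|_1^2).
\end{equation}
In particular, a path $\gamma'$ with the same starting point and control $v$ satisfies
\begin{equation}\label{eq:first}
J(\gamma')-J(\gamma)=\int_0^{H_*}\sum_i(v_i-u_i)h_i\,\dd t+O(\|v-u\|_1^2).
\end{equation}
Applying this to $u+\theta(v-u)$ with $\theta\to0$ gives the maximum principle: along a fastest path, for almost every $t$, $u_i(t)>0$ only if $h_i(t)=\max_kh_k(t)$.

Along any path, $\frac{\dd}{\dd t}(p,g(x))=\sum_ku_k(p,[r_k,g](x))$ for every smooth field $g$. Fix $i\neq j$, and put $\varphi=h_j-h_i$ and $G=(p,[r_i,r_j](x))$. On an interval where $u_i+u_j=1$, we get
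\begin{equation}\label{eq:G}
\dot\varphi=G,\qquad\dot G=-u_ia_{ij}+u_ja_{ji}\quad\text{a.e.}
\end{equation}

\paragraph{From $J$ to hitting times.}
Let $\gamma_n\to\gamma$ on $[0,H_*]$, where $\gamma$ is fastest, and write $\sigma=\sigma(x(H_*))$. Along any path, $\rho$ increases at rate at most $\sigma(\cdot)$. Hence, if a continuation of $\gamma_n$ hits $S$ at time $\tau_n\to H_*$, then
\begin{equation}\label{eq:time}
-J(\gamma_n)\leq(\sigma+o(1))(\tau_n-H_*).
\end{equation}
If we continue $\gamma_n$ with one arc, in a mode attaining the maximum $\sigma$, then $\rho$ increases at rate $\sigma+o(1)>0$. This continuation hits $S$, and equality holds in \eqref{eq:time}.

\paragraph{Moments.}
For a word $w=i_1\dots i_k$ and a control $u$ on an interval $I$, let
$$M_w=\int_{t_1<\dots<t_k,\ t_l\in I}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,\dd t_1\cdots\dd t_k,\qquad r_w=D_{i_1}\cdots D_{i_k}{\rm Id},$$
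where $D_ig=Dg\,r_i$. Iterating the integral equation gives, uniformly in $\zeta$,
\begin{equation}\label{eq:chen}
\Phi^u_I(\zeta)=\zeta+\sum_{1\leq|w|\leq3}M_w\,r_w(\zeta)+O(|I|^4).
\end{equation}
Two controls \emph{match} on $I$ if they have the same moments $M_w$ for $|w|\leq2$.

Describe a pure control by a list of modes $y_1,\dots,y_q$ and durations $s_1,\dots,s_q\geq0$, where consecutive modes may coincide. For $i\neq j$,
$$M_i=\sum_{y_k=i}s_k,\qquad M_{ij}=\sum_{k<l,\ y_k=i,\ y_l=j}s_ks_l,\qquad M_{ii}=\frac{M_i^2}2,\qquad M_{ji}=M_iM_j-M_{ij}.$$
So, when only the durations of mode $i$ vary, the moments of order at most two are determined by the $m$ linear forms $M_i$ and $M_{ij}$, $j\neq i$. We call them the \emph{forms of mode $i$}. Carath\'eodory's theorem for cones in $\R^m$ gives the following reduction.
\begin{itemize}
\item[(R)] Any subfamily of the durations of mode $i$ can be replaced by nonnegative numbers, at most $m$ of them nonzero, without changing their sum or the moments of order at most two.
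\end{itemize}

\begin{lemma}\label{le:match}
Every control on $I$ is matched by a pure control with at most $m^2$ arcs.
\end{lemma}
\begin{proof}
For a pure control, apply (R) to each mode in turn. The general case follows because pure controls are weakly-$*$ dense, the moments are weakly-$*$ continuous, and the pure controls with at most $m^2$ arcs form a compact set.
\end{proof}

\begin{lemma}\label{le:comp}
Let $\gamma=(x,u)$ be a path on $[0,H_*]$, and let $I_k=[t_k,t_k']$ be finitely many non-overlapping intervals of length at most $\ell\leq1$. Let $\gamma'=(x',v)$ have the same starting point, where $v$ matches $u$ on each $I_k$ and equals $u$ elsewhere. Write $M^k_w$ and $M_w^k+\Delta^k_w$ for the moments of $u$ and $v$ on $I_k$. Then
$$J(\gamma')-J(\gamma)=\frac12\sum_k\sum_{i\neq j}a_{ij}(t_k)\Delta^k_{iji}+O\Big(\sum_k\sum_{i<j<l}M^k_iM^k_jM^k_l+\ell\sum_k|I_k|^3\Big).$$
\end{lemma}
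\begin{proof}
Replace $u$ by $v$ on one interval after another, from left to right. By \eqref{eq:chen}, the $k$th replacement moves all positions after $t_k'$ by $O(|I_k|^3)$. Thus $x'(t_k)-x(t_k)=O(\ell^2)$.

The function $R_k=\rho\circ\Phi^u_{[t_k',H_*]}$ has uniformly bounded second derivatives on the region considered, and $\nabla R_k(x(t_k'))=p(t_k')$. So the $k$th replacement changes $J$ by
$$R_k\big(\Phi^v_{I_k}(x'(t_k))\big)-R_k\big(\Phi^u_{I_k}(x'(t_k))\big)=\sum_{|w|=3}\Delta^k_w\,\big(p(t_k),r_w(x(t_k))\big)+O(\ell|I_k|^3).$$
We have $\Delta_{iii}=0$, and $|\Delta_{ijl}|\leq M_iM_jM_l$ for distinct $i,j,l$. For $i\ne j$, the identities $M_iM_{ij}=2M_{iij}+M_{iji}$ and $M_iM_{ji}=2M_{jii}+M_{iji}$ give $\Delta_{iij}=\Delta_{jii}=-\Delta_{iji}/2$. It remains to note that $2r_{iji}-r_{iij}-r_{jii}=[r_i,[r_j,r_i]]$.
\end{proof}

\subsection{Proof of Theorem \ref{th:det}: upper bounds}\label{app:upper}

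Let $\gamma$ be a fastest path. Cut $[0,H_*]$ into $\lfloor N/m^2\rfloor$ equal intervals and apply Lemma \ref{le:match} on each. This gives pure paths with at most $N$ arcs that converge to $\gamma$. By Lemma \ref{le:comp}, they satisfy $-J=O(N^{-2})$. Adding the last arc described after \eqref{eq:time} shows that $\overline\kappa<\infty$.

For the sharp constant we use a particular matching control. Suppose that $u_i+u_j=1$ on $I$ and $M_j>0$. The \emph{three-arc control} has modes $i,j,i$ and durations $M_{ij}/M_j$, $M_j$, $M_i-M_{ij}/M_j$. It matches $u$. Let $|I|\to0$, and suppose that $\int_I\|u-\bar u\|=o(|I|)$ for a constant $\bar u$ with $\bar u_j>0$. The first and last durations are then $(\bar u_i/2+o(1))|I|$, so
$$\Delta_{iji}=\Big(\frac{\bar u_i^2\bar u_j}4-\frac{\bar u_i^2\bar u_j}6+o(1)\Big)|I|^3,\qquad\Delta_{jij}=\Big(-\frac{\bar u_i\bar u_j^2}6+o(1)\Big)|I|^3 .$$
If in addition $\bar u_ia_{ij}=\bar u_ja_{ji}$, then
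\begin{equation}\label{eq:three}
\frac12\big(a_{ij}\Delta_{iji}+a_{ji}\Delta_{jij}\big)=-\frac{a_{ij}\bar u_i^2\bar u_j+o(1)}{24}\,|I|^3 .
\end{equation}

\begin{lemma}\label{le:struct}
Let $\gamma$ be fastest. On $\Sigma_{ij}$ we have $G=0$ and, almost everywhere,
$$u_i=\frac{a_{ji}}{a_{ij}+a_{ji}},\qquad u_j=\frac{a_{ij}}{a_{ij}+a_{ji}},\qquad a_{ij}u_i^2u_j=\omega^3 .$$
Under Assumption \ref{as:ties}, $u_iu_ju_l=0$ a.e.\ for distinct $i,j,l$, and $a_{ij}u_iu_j=0$ a.e.\ outside $\Sigma$ for $i\neq j$.
\end{lemma}
\begin{proof}
Let $U\subset(0,H_*)$ be the open set where $\min(h_i,h_j)>h_k$ for all $k\notin\{i,j\}$. By the maximum principle, $u_i+u_j=1$ a.e.\ on $U$, so \eqref{eq:G} holds there. Since $\varphi=0$ on the open set $\Sigma_{ij}\subset U$, the first assertion follows.

Now suppose that Assumption \ref{as:ties} holds. The maximum principle gives $u_iu_ju_l=0$ a.e. It also shows that $E=\{u_iu_j>0\}$ is contained in $U\cap\{\varphi=0\}$, up to a null set. The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Applied to $\varphi$ and then to $G$, this gives $u_ia_{ij}=u_ja_{ji}$ a.e.\ on $E$.

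Let $t\in E\cap U$ satisfy this identity and be both a Lebesgue point of $u$ and a density point of $E$. Use the three-arc control on $[t,t+\ell]$. Since $J$ cannot increase, Lemma \ref{le:comp} and \eqref{eq:three} give $a_{ij}(t)\geq0$, which is Kelley's condition.

Suppose that $a_{ij}(t)>0$. Then $a_{ij}$ and $a_{ji}$ are positive on an open interval $V\subset U$ containing $t$. At the times of $V$ where $\varphi>0$, only mode $j$ is used, so $\ddot\varphi=a_{ji}>0$. Where $\varphi<0$, we have $\ddot\varphi=-a_{ij}<0$. Thus $|\varphi|$ is strictly convex wherever it is nonzero, and it cannot be positive between two zeros. The zeros of $\varphi$ in $V$ therefore form an interval. As $t$ is a density point of $E$, it is interior to this interval, so $t\in\Sigma_{ij}$.
\end{proof}

\noindent
Suppose that Assumption \ref{as:ties} holds, and fix a fastest path $\gamma$ and $\delta\in(0,1)$. Choose a finite union $\Sigma'\subset\Sigma$ of disjoint nondegenerate compact intervals with $|\Sigma\setminus\Sigma'|\leq\delta^3$, and put $A=\int_{\Sigma'}\omega$. We build a pure control and estimate $-J$ by Lemma \ref{le:comp}.

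Cut each component $I$ of $\Sigma'$ into $\lceil N\int_I\omega/(2A)\rceil$ intervals of equal $\omega$-mass, and use the three-arc control on each. Adjacent arcs of mode $i$ merge, so this takes at most $N+O(1)$ switches. On $\Sigma'$, the function $\omega$ is continuous and positive and $u$ has a continuous version. Hence \eqref{eq:three} holds uniformly, and these intervals contribute to $-J$ the amount
$$\frac{1+o(1)}{24}\sum_k\Big(\int_{I_k}\omega\Big)^3\leq\frac{1+o(1)}{24}\Big(\frac{2A}N\Big)^2A=\frac{A^3+o(1)}{6N^2}.$$

Cut the rest of $[0,H_*]$ into at most $\delta NH_*+O(1)$ intervals of length at most $1/(\delta N)$, and use Lemma \ref{le:match} on each. Let $\bar u$ be the step function formed by the averages of $u$ on these intervals. It converges to $u$ in $L^1$. Since $|\Delta_{iji}|\leq|I_k|M_iM_j$, these intervals contribute at most
$$\frac C{(\delta N)^2}\left(\int_{[0,H_*]\setminus\Sigma'}\Big(\sum_{i\neq j}|a_{ij}|\bar u_i\bar u_j+\sum_{i<j<l}\bar u_i\bar u_j\bar u_l\Big)\dd t+o(1)\right)\leq\frac{C\delta+o(1)}{N^2},$$
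where we used Lemma \ref{le:struct}.

With the last arc, there are at most $(1+m^2\delta H_*)N+O(1)$ switches. Therefore
$$\overline\kappa\leq(1+m^2\delta H_*)^2\big(\kappa(\gamma)+C\delta\big).$$
Letting $\delta\to0$ and taking the infimum over $\gamma$ gives $\overline\kappa\leq\kappa$.

\begin{remark}\label{rem:open}
The constant $\kappa$ is lower semicontinuous when the vector fields vary in ${\cal C}^2$ on compact sets. Indeed, along a converging sequence of systems, the minimal horizons converge because $\sigma>0$ on $S_*$, and fastest paths $\gamma_n$ converge along subsequences to a fastest path $\gamma$. Let $I\subset\Sigma_{ij}$ be a compact interval for $\gamma$. For large $n$, the last step of the proof of Lemma \ref{le:struct} shows that the zeros of $\varphi_n$ in $I$ form an interval, outside which the second derivative of $|\varphi_n|$ is bounded below by a positive constant. Since $\varphi_n\to0$ uniformly on $I$, this interval fills $I$ up to length $o(1)$. Hence $\liminf\kappa(\gamma_n)\geq\kappa(\gamma)$.
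\end{remark}

\subsection{Proof of Theorem \ref{th:det}: lower bound}\label{app:lower}

We show that a pure path with few switches can be improved locally by a definite amount. Since the improved path still has $J\leq0$, this bounds the loss of the original path.

\begin{lemma}\label{le:gain}
Let $\gamma$ be fastest. To each nondegenerate compact interval $I\subset\Sigma$ one can attach a number $\Theta(I)>0$ with the following properties.
\begin{enumerate}
\item As $|I|\to0$, $\Theta(I)\sim\frac16(\int_I\omega)^3$, uniformly for $I$ inside a compact subset of $\Sigma$.
\item Let $\gamma_n\to\gamma$ be paths that are pure on $I$, with at most $k_n$ switches there. Their controls can be modified on $I$ only, giving paths $\tilde\gamma_n\to\gamma$ such that
$$\liminf_n\,(k_n+2)^2\big(J(\tilde\gamma_n)-J(\gamma_n)\big)\geq\Theta(I).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I=[t_0,t_1]\subset\Sigma_{ij}$, $a=a_{ij}$ and $b=a_{ji}$. An index $n$ refers to $\gamma_n$, whose control is $u^n$.

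\emph{Step 1: removing the other modes.} The time $\theta_n$ spent by $u^n$ on $I$ in modes $k\notin\{i,j\}$ tends to $0$. For such $k$ and large $n$, $h_{i,n}-h_{k,n}$ is bounded below on $I$ by some $c_I>0$. By \eqref{eq:first}, replacing these modes by $i$ changes $J$ by at least $c_I\theta_n-C\theta_n^2\geq0$. This creates no switch and preserves convergence. We may therefore assume that only $i$ and $j$ are used on $I$. By \eqref{eq:G}, $\dot G_n=-a_n$ on the arcs of mode $i$ and $\dot G_n=b_n$ on those of mode $j$. By Lemma \ref{le:struct}, $G_n\to0$ uniformly on $I$.

\emph{Step 2: a second-order expansion.} Let ${\cal W}_n$ be the set of Lipschitz functions $w$ on $I$ such that, almost everywhere, $\dot w\in[0,1]$ on the arcs of mode $i$ and $\dot w\in[-1,0]$ on those of mode $j$. This set is stable under minimum and maximum. Let $w\in{\cal W}_n$ vanish at $t_0$ and $t_1$, and extend it by $0$. Then $u^n+\dot w(e_j-e_i)$ is a control. Let $\tilde\gamma_n$ be its path from $x_n(0)$, with position $\tilde x$.

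Let $\psi_s$ be the flow of $g=r_j-r_i$, and put $z(t)=\psi_{-w(t)}(\tilde x(t))$. On an arc where $\gamma_n$ follows the field $r$, the terms in $\dot w$ cancel and
$$\dot z=D\psi_{-w}(\psi_w(z))\,r(\psi_w(z))=r(z)+w\,[g,r](z)+\frac{w^2}2[g,[g,r]](z)+O(|w|^3).$$
For both $r=r_i$ and $r=r_j$ we have $[g,r]=-[r_i,r_j]$. Hence $(p_n,[g,r](x_n))=-G_n$ and $(p_n,[g,[g,r]](x_n))=-(a_n+b_n)$. Also $z=\tilde x$ outside $I$, and $\|z-x_n\|_\infty\leq C\|w\|_1$. By \eqref{eq:pert} and $\|w\|_1^2\leq|I|\int_I w^2$,
\begin{equation}\label{eq:goh}
J(\tilde\gamma_n)-J(\gamma_n)\geq-\int_IwG_n-\frac12\int_I(a_n+b_n)w^2-C_1\big(|I|+\|w\|_\infty\big)\int_Iw^2,
\end{equation}
where $C_1$ depends only on the model.

\emph{Step 3: the choice of $w$.} Put $\Lambda=\max_I(a+b)+(2C_1+1)|I|$. For large $n$, $-G_n/\Lambda\in{\cal W}_n$. The functions
$$w^+(t)=\min\Big(\int_{t_0}^tu^n_i,\int_t^{t_1}u^n_j\Big),\qquad w^-(t)=-\min\Big(\int_{t_0}^tu^n_j,\int_t^{t_1}u^n_i\Big)$$
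also belong to ${\cal W}_n$ and vanish at $t_0$ and $t_1$. Take
$$w=\max\big(w^-,\min(w^+,-G_n/\Lambda)\big).$$
This function is admissible in Step 2 and lies between $0$ and $-G_n/\Lambda$. Hence $\|w\|_\infty\to0$, $\tilde\gamma_n\to\gamma$ and $-wG_n\geq\Lambda w^2$.

Let $I'\subset(t_0,t_1)$ be a compact interval. Since $u_i$ and $u_j$ are bounded below on $I$, the functions $|w^\pm|$ are bounded below on $I'$ for large $n$. So $w=-G_n/\Lambda$ on $I'$ for large $n$, and \eqref{eq:goh} gives
$$J(\tilde\gamma_n)-J(\gamma_n)\geq\frac\Lambda2\int_Iw^2\geq\frac1{2\Lambda}\int_{I'}G_n^2 .$$

\emph{Step 4: counting arcs.} On an interval of length $\ell$, a monotone function with slope at least $\alpha$ in absolute value has square integral at least $\alpha^2\ell^3/12$. Each of the two modes has at most $(k_n+2)/2$ arcs in $I'$. By convexity of $\ell\mapsto\ell^3$,
$$(k_n+2)^2\int_{I'}G_n^2\geq\frac13\Big[(\min_Ia_n)^2\Big(\int_{I'}u_i^n\Big)^3+(\min_Ib_n)^2\Big(\int_{I'}u^n_j\Big)^3\Big].$$
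Letting $n\to\infty$ and then $I'\uparrow I$ proves the second property with
$$\Theta(I)=\frac{(\min_Ia)^2(\int_Iu_i)^3+(\min_Ib)^2(\int_Iu_j)^3}{6\Lambda}.$$
The first follows from uniform continuity, because $(a^2u_i^3+b^2u_j^3)/(a+b)=\omega^3$ by Lemma \ref{le:struct}.
\end{proof}

\begin{lemma}\label{le:liminf}
Let $\gamma_n$ be pure paths with at most $N_n\to\infty$ switches and with hitting times $\tau_n\to H_*$. Suppose that $\gamma_n\to\gamma$ on $[0,H_*]$, and that the measures giving mass $1/N_n$ to each switch converge weakly to $\mu$. Then $\gamma$ is fastest and, for every $t\in[0,H_*]$,
$$\liminf_nN_n^2(\tau_n-H_*)\geq\frac1{6\,\sigma(x(H_*))}\left[\frac{(\int_0^t\omega)^3}{\mu([0,t))^2}+\frac{(\int_t^{H_*}\omega)^3}{\mu((t,H_*])^2}\right]\geq\kappa(\gamma),$$
with the convention $0/0=0$.
\end{lemma}
\begin{proof}
Clearly $x(H_*)\in S$. Given $\delta>0$, choose finitely many disjoint compact intervals $I_k\subset\Sigma\setminus\{t\}$ that cover $\Sigma$ up to measure $\delta$ and satisfy $\Theta(I_k)\geq\frac{1-\delta}6(\int_{I_k}\omega)^3$. Apply Lemma \ref{le:gain} to them in turn. This is allowed because each modification preserves convergence to $\gamma$ and leaves the control unchanged on the other intervals. The gains add up, and the final path has $J\leq0$.

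The closed interval $I_k$ contains at most $(\mu(I_k)+o(1))N_n$ switches. Hence
$$\liminf_n\big(-N_n^2J(\gamma_n)\big)\geq\frac{1-\delta}6\sum_k\frac{(\int_{I_k}\omega)^3}{\mu(I_k)^2}.$$
H\"older's inequality gives $\sum_k\alpha_k^3/\beta_k^2\geq(\sum_k\alpha_k)^3/(\sum_k\beta_k)^2$. Apply it on each side of $t$, let $\delta\to0$ and use \eqref{eq:time}. This proves the first inequality. The second is H\"older's inequality again, since $\mu$ has mass at most $1$.
\end{proof}

\noindent
Take pure paths attaining $H_N$ along a sequence realizing $\underline\kappa$, and extract a subsequence to which Lemma \ref{le:liminf} applies. We get $\underline\kappa\geq\kappa(\gamma)\geq\kappa$. Under Assumption \ref{as:ties}, we also have $\overline\kappa\leq\kappa$, so all these quantities are equal. This proves Theorem \ref{th:det}.

\subsection{Proofs of Theorem \ref{th:onset} and Proposition \ref{pr:crude}}\label{app:onset}

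Put $F(\e)=\PP(c_S(H_*+\e)\geq1)$. Let $Q$ be the law under which all the jump intensities equal $1$, with the same initial law. Write $\lambda_j(t)$ for the intensity of jumps to $j$, and $T_k$ for the jump times. By the likelihood formula for point processes \cite{Jac}, the density of $\PP$ with respect to $Q$ on $[0,H]$ is
\begin{equation}\label{eq:lik}
\prod_{T_k\leq H}\lambda_{Y(T_k)}(T_k)\ \exp\Big(\int_0^H\sum_{j\neq Y(t)}(1-\lambda_j(t))\,\dd t\Big).
\end{equation}
For $H\leq H_*+1$, it lies between $c^{k+1}$ and $C^{k+1}$ on trajectories with at most $k$ jumps. In particular,
\begin{equation}\label{eq:tail}
\PP(\cN(H_*+1)\geq k)\leq C^{k+1}/k!\,.
\end{equation}
By Assumption \ref{as:S}, $c_S(H_*+\e)\leq C(\cN(H_*+\e)+1)$. Moreover, $c_S(H_*+\e)=0$ unless $\cN(H_*+\e)\geq N(\e)$. Therefore
\begin{equation}\label{eq:upper}
F(\e)\leq C_S(H_*+\e)\leq\EE[c_S(H_*+\e)^2]\leq C^{N(\e)+1}/N(\e)!\,.
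\end{equation}
The next lemma turns a volume of durations into a lower bound for $F$.

\begin{lemma}\label{le:vol}
There are constants $\eta_0,c_0,C_0>0$ with the following property. Let $H_N\leq H_*+\eta_0$ and $0<\eta\leq\eta_0$. Take a pure path attaining $H_N$, stop it when $\rho$ first equals $-\eta$, and call $\zeta$ and $z$ its first and last points. Let $y_1,\dots,y_q$ be modes and let $B\subset[0,\infty)^q$ be a Borel set. Suppose that, for all $s\in B$, we have $\sum_ks_k\leq H_N+\eta$ and the pure control with these modes and durations takes $\zeta$ to within $c_0\eta$ of $z$. Then
$$F(H_N-H_*+C_0\eta)\geq c^{q+1}\eta^{d_0+1}\,{\rm Leb}(B).$$
\end{lemma}
\begin{proof}
By compactness of the set of paths, $z$ is as close to $S_*$ as we wish when $\eta_0$ is small. So there is a mode $i$ such that $(r_i,\nabla\rho)\geq\sigma_0:=\frac12\min_{S_*}\sigma$ on a ball of fixed radius around $z$. Choose $c_0$ so that $\rho\in[-2\eta,-\eta/2]$ within distance $2c_0\eta$ of $z$.

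Under $Q$, the mode can be generated by $m$ independent Poisson clocks of rate $1$, where a ring of clock $j$ sets the mode to $j$. Let $H=H_N+C_0\eta$, let $c_1\leq1$ be a small constant, and consider the following event.
\begin{itemize}
\item $\|X(0)-\zeta\|\leq c_1\eta$, and the first ring occurs before time $c_1\eta$.
\item There are exactly $q+1$ rings in $[0,H]$, from the clocks $y_1,\dots,y_q,i$ in this order.
\item The vector of the $q$ spacings between these rings belongs to $B$.
\end{itemize}
For $C_0\geq2$, its $Q$-probability is at least $c\,\eta^{d_0+1}e^{-mH}{\rm Leb}(B)$. If $c_1$ is small, the position at the last ring is within $2c_0\eta$ of $z$, and this ring occurs by time $H_N+2\eta$. The process then crosses $S$ transversally within a further time $2\eta/\sigma_0$. Take $C_0=3+2/\sigma_0$ and use \eqref{eq:lik}.
\end{proof}

\noindent
To prove Proposition \ref{pr:crude}, take $N=N(\e/2)$ and $\eta=\e/(2C_0)$. Let $B$ be obtained by lengthening each arc of the stopped path by any amount in $[0,c\eta/(N+1)]$. Lemma \ref{le:vol} gives $F(\e)\geq(c\e/(N+1))^{N+d_0+2}$. Since $N\leq C\e^{-1/2}$ by Theorem \ref{th:det}, the lower bound follows. The upper bound is \eqref{eq:upper}.

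For the sharp constant, almost every duration must be allowed to vary on the scale $1/N$, while the endpoint moves by only a small multiple of $N^{-2}$.

\begin{lemma}\label{le:thick}
For every $\delta>0$ and all large $N$, we have $F(H_N-H_*+\delta N^{-2})\geq N^{-(1+\delta)N}$.
\end{lemma}
\begin{proof}
Take the stopped path of Lemma \ref{le:vol} with $\eta=\delta/(C_0N^2)$. Let $L$ be an integer and $\theta\in(0,1)$, both to be chosen independently of $N$. The constants $C$ below do not depend on them. Cut the path at the multiples of $L/N$ and at every $L$th switch. For $N\geq L$, this gives $b\leq CN/L$ blocks. Each has length at most $L/N$ and at most $L$ arcs, and there are at most $N+b$ arcs in all. We first work in one block.

\emph{Step 1: short arcs.} Label an arc short if its duration is less than $\theta/N$, and long otherwise. Apply (R) to the short arcs of each mode in turn, and discard those of duration zero. At most $m$ arcs labelled short remain in each mode. The moments of order at most two are unchanged, and the durations have moved by at most $2L\theta/N$ in total. Call $s'$ the new vector of durations and $q'$ its dimension.

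\emph{Step 2: varying the durations.} Given another vector $s$, let $s^{(i)}$ agree with $s$ on the modes $1,\dots,i$ and with $s'$ on the others. Let $B'$ be the closed set of all $s\in[0,\infty)^{q'}$ such that $\max_k|s_k-s_k'|\leq2\theta/N$ and, for each $i$, each form of mode $i$ differs by at most $2mN^{-4}$ between $s^{(i-1)}$ and $s^{(i)}$. We claim that, for large $N$,
\begin{equation}\label{eq:vol}
{\rm Leb}(B')\geq\Big(\frac\theta{LN}\Big)^{q'}N^{-8m^2}.
\end{equation}
Fix admissible durations for the modes before $i$. The vector of the forms of mode $i$ is $\sum_{y_k=i}s_k\xi_k$, with $\xi_k\in[0,1]^m$. Among the vectors $\xi_k$ of the long arcs, choose a basis of their span with maximal volume. By Cramer's rule, the other vectors of long arcs have coordinates in $[-1,1]$ in this basis.

Lengthen each long arc outside the basis by any amount in $[0,\theta/(LN)]$. Compensate exactly with the basis arcs. Each of these moves by at most $\theta/N$, so it stays nonnegative. Finally, lengthen each basis arc and each short arc of mode $i$ by any amount in $[0,N^{-4}]$. There are at most $2m$ such arcs, so the resulting durations meet the conditions for mode $i$. They form the image of a box by an affine map of determinant $1$. If mode $i$ has $q_i'$ arcs, their volume is therefore at least $(\theta/(LN))^{q_i'}N^{-8m}$. Fubini's theorem gives \eqref{eq:vol}.

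\emph{Step 3: the endpoint.} Let $s\in B'$. Its moments of order at most two differ from those of the original block by at most $CN^{-4}$. The moments of order three are polynomials in the durations, with nonnegative coefficients and with sum $(\sum_ks_k)^3/6$. Their partial derivatives are thus at most $CL^2/N^2$ in the region concerned. The durations have moved by at most $4L\theta/N$ in total, so these moments have changed by at most $C\theta L^3N^{-3}$. By \eqref{eq:chen}, the flow map of the block has changed by at most $C(\theta L^3N^{-3}+L^4N^{-4})$.

Let $B$ be the product of the sets $B'$ over all blocks. Changing the blocks one at a time, we see that for $s\in B$ the endpoint moves by at most $C(\theta L^2N^{-2}+L^3N^{-3})$. The total duration changes by at most $CN^{-3}$. By \eqref{eq:vol},
$$\log{\rm Leb}(B)\geq-\Big(1+\frac CL+o(1)\Big)N\log N .$$
Choose $L$ with $C/L<\delta/2$, and then $\theta$ with $C\theta L^2<c_0\delta/(2C_0)$. For large $N$, Lemma \ref{le:vol} applies and gives the result.
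\end{proof}

\noindent
We can now prove Theorem \ref{th:onset}. Since $N(\e)\leq N$ is equivalent to $H_N-H_*\leq\e$,
\begin{equation}\label{eq:inverse}
\liminf_{\e\to0}\sqrt\e\,N(\e)=\sqrt{\underline\kappa},\qquad\limsup_{\e\to0}\sqrt\e\,N(\e)=\sqrt{\overline\kappa}.
\end{equation}
Whenever $\sqrt\e\,N$ is bounded, both $N\log N$ and $\log N!$ equal $\frac12\sqrt\e\,N\,\cL(\e)+O(\e^{-1/2})$. So \eqref{eq:upper} gives
$$\frac{-\log\EE[c_S(H_*+\e)^2]}{\cL(\e)}\geq\frac12\sqrt\e\,N(\e)-o(1).$$
Next fix $\delta\in(0,1)$, and take $N=\max\big(N((1-\delta)\e),\lceil\delta\e^{-1/2}\rceil\big)$. Then $H_N-H_*+\delta^3N^{-2}\leq\e$. Lemma \ref{le:thick}, applied with $\delta^3$, gives
$$\frac{-\log F(\e)}{\cL(\e)}\leq\frac{1+\delta^3}2\max\big(\sqrt\e\,N((1-\delta)\e),\delta\big)+o(1).$$
Take lower and upper limits, use \eqref{eq:inverse}, and let $\delta\to0$. Together with \eqref{eq:upper} and Theorem \ref{th:det}, this proves all the assertions.

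\subsection{Proof of Theorem \ref{th:cond}}\label{app:cond}

On the conditioning event, $\cN(H_*+\e)\geq N(\e)\sim\sqrt{\kappa/\e}$. For $\delta>0$, \eqref{eq:tail} and Theorem \ref{th:onset} give
$$\PP\Big(\cN(H_*+\e)\geq(1+\delta)\sqrt{\kappa/\e}\Big)\leq\exp\Big(-(1+\delta+o(1))\frac{\sqrt\kappa}2\cL(\e)\Big)=o(F(\e)).$$
This proves the first convergence.

For the second, it is then enough to consider a sequence $\e_n\to0$ and pure paths that hit $S$ by time $H_*+\e_n$, with $N_n\sim\sqrt{\kappa/\e_n}$ switches up to that time. We must show that every limit point $(\gamma,\mu)$ of these paths and of the empirical distributions of their switches gives an element of ${\cal M}$.

The left-hand side in Lemma \ref{le:liminf} is at most $\kappa$, and $\kappa\leq\kappa(\gamma)$. Hence $\kappa(\gamma)=\kappa$, and both inequalities of that lemma are equalities for every $t$. For $\alpha_1,\alpha_2\geq0$ not both zero, the only minimizer of $\alpha_1^3/\beta_1^2+\alpha_2^3/\beta_2^2$ over $\beta_1,\beta_2\geq0$ with $\beta_1+\beta_2\leq1$ is $\beta_k=\alpha_k/(\alpha_1+\alpha_2)$. Therefore $\mu([0,t))=\int_0^t\omega/\int_0^{H_*}\omega$ for every $t\in[0,H_*]$, as required.

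\section{Proofs of Section \ref{s:stat}}\label{app:B}

\subsection{Proof of Theorem \ref{th:stat}}\label{app:stat}

The estimator $\check C_S(H_*+\e)$ is unbiased. By Theorem \ref{th:onset}, its relative variance is at most
$$\frac{\EE[c_S(H_*+\e)^2]}{n\,C_S(H_*+\e)^2}=\frac1n\exp\Big(\Big(\frac{\sqrt\kappa}2+o(1)\Big)\cL(\e)\Big).$$
This proves the first part. If $s<\sqrt\kappa/2$, then $\PP(\check C_S(H_*+\e)\neq0)\leq nF(\e)\to0$.

For the last assertion, choose $\delta>0$ with $s<(1-\delta)\sqrt\kappa/2$, and put $k=\lfloor(1-\delta)\sqrt{\kappa/\e}\rfloor$. Under $\PP_0$, let all intensities equal $\underline\lambda$. Under $\PP_1$, let them equal $\underline\lambda$ up to the $k$th jump and $\overline\lambda$ afterwards. The two laws agree on $\{\cN(H_*+1)<k\}$. By \eqref{eq:tail}, the total variation distance between the laws of the samples is at most $nC^{k+1}/k!$, which tends to $0$.

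On $\{c_S(H_*+\e)\geq1\}$, formula \eqref{eq:lik} gives $\dd\PP_1/\dd\PP_0\geq c\,(\overline\lambda/\underline\lambda)^{N(\e)-k}$, which tends to infinity. The ratio of the two values of $C_S(H_*+\e)$ thus eventually exceeds $4$. The events that $\widehat C_\e$ is within a factor $2$ of each value are then disjoint. Their probabilities under the respective laws add up to at most $1+o(1)$, which proves the claim.

\subsection{Proof of Corollary \ref{co:first}}\label{app:first}

For $\alpha>0$, let $\e_n=\alpha(\log\log n/\log n)^2$. Theorem \ref{th:onset} gives $F(\e_n)=n^{-\sqrt{\kappa/\alpha}+o(1)}$.

If $\alpha>\kappa$, then $\PP(\check H_n>H_*+\e_n)\leq e^{-nF(\e_n)}$ is summable. So almost surely $\check H_n\leq H_*+\e_n$ for large $n$.

If $\alpha<\kappa$, then $F(\e_n)$ is summable. Almost surely, for all large $k$, the $k$th trajectory has no crossing in $[0,H_*+\e_k]$. Since $F(\e)\to0$, each of the finitely many other trajectories almost surely has no crossing up to some time larger than $H_*$. The sequence $\e_n$ is eventually decreasing and tends to $0$, so $\check H_n>H_*+\e_n$ for large $n$. Letting $\alpha\to\kappa$ completes the proof.

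\end{document}
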